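\documentclass[reqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumerate}

\newtheorem{Prop}{Proposition}
\newtheorem{Lem}[Prop]{Lemma}

\def\E{\mathbb{E}}

\begin{document}

\title{Random sampling and long memory: a short proof by symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Philippe and Viano on the memory of a stationary sequence sampled along an independent random walk with positive integer steps. Let $0<\alpha<1$ and $0<\beta\leq 1$. A regularly varying covariance of index $-\alpha$ keeps its order of decay when the steps have a finite mean. A covariance which is $O(h^{-\alpha})$ becomes $O(h^{-\alpha/\beta})$ when the tail of the steps is ultimately bounded below by a positive multiple of $x^{-\beta}$. This exponent is optimal if, in addition, the covariance is regularly varying of index $-\alpha$ and the steps have finite moments of all positive orders less than $\beta$. The upper bounds come from the exchangeability of the steps and the lower bounds from Jensen's inequality. No law of large numbers or other limit theorem for the walk is used.
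\end{abstract}

\vskip .5cm

{\bf keywords:} Exchangeability, FARIMA processes, Long memory, Negative moments, Random sampling, Regularly varying covariance

\textbf{Mathematics Subject Classification:} 60G10 60E15 62M10

\section{Introduction}

This note is about the rate at which the covariance of a stationary sequence decays once the sequence is observed at random times.

Let $\mathbf{X}=(X_n)_{n\geq 0}$ be second order stationary, with covariance $\sigma_X$. Let $\Delta_1,\Delta_2,\ldots$ be independent variables with a common law $S$ on $\{1,2,\ldots\}$, independent of $\mathbf{X}$. Put $T_0=0$, $T_n=\Delta_1+\cdots+\Delta_n$ and
$$
Y_n=X_{T_n},\qquad n\geq 0.
$$
Conditioning on the walk shows that $\mathbf{Y}=(Y_n)_{n\geq0}$ is second order stationary, with
\begin{equation}\label{cov}
\sigma_Y(h)=\E\left(\sigma_X(T_h)\right).
\end{equation}
We shall often use the fact that $T_h\geq h$. A process has short memory if its covariance is absolutely summable, and long memory otherwise.

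This sampling scheme goes back to Shapiro and Silverman \cite{SS}, who used it against aliasing. Its effect on ARMA processes was studied in \cite{Opp}. For long-memory processes, Philippe and Viano \cite{PV} showed that a finite mean of $S$ preserves a regularly varying rate of decay, whereas a heavy tail speeds up the decay and may produce short memory. This is their main result (Propositions 6 to 9 in the arXiv version), and it is the one we reprove. We do not discuss their results on spectral densities and deterministic sampling.

Their proof has three separate parts. The finite mean case rests on the strong law of large numbers and dominated convergence. The upper bound for heavy tails uses summation by parts, an exponential estimate of $P(T_h\leq j)$ and the comparison of a series with a Gamma integral. The lower bound uses the Marcinkiewicz--Zygmund strong law and Fatou's lemma.

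Later, the continuous time problem was treated in \cite{PRV}. Ould Haye and Philippe \cite{OP} obtained an exact equivalent of $\sigma_Y$ when $\sigma_X$ is asymptotic to a power and $S$ has a regularly varying tail and infinite mean. They combine stable limit theorems with uniform integrability. Their conclusion is more precise than that of \cite{PV}, but it requires more than the one-sided hypotheses made there.

Here all three parts are read off from inequalities for $\E(T_h^{-a})$ which hold for every $h$ and take a few lines each. The main observation is that, for an integer $k\geq1$, the negative moment of $T_h$ of order $k\beta$ is controlled by the probability that the next $k$ intervals all exceed $T_h$. By symmetry, this probability is at most $1/\binom{h+k}{k}$, whatever the law $S$.

The ingredients are classical. The count just mentioned belongs to the theory of exceedances \cite{GS}, and the identity $\E(\Delta_1/T_n)=1/n$ and the subadditivity arguments below are textbook material. Comparing $T_h$ with the largest interval is already done in \cite{PV}. For the convergence of negative moments of sample means, see also \cite[Appendix A]{CMR}. Our contribution is to combine these ingredients so that no asymptotic study of the walk is needed.

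Section \ref{Mom} contains the inequalities. In Section \ref{Princ} we deduce the theorem of \cite{PV}, including its FARIMA form. The Appendix recalls the proof of the one property of slowly varying functions that we use, in the monotone case considered in \cite{PV}.

\section{Negative moments of the sampling times}\label{Mom}

In this section $h\geq 1$ is an arbitrary integer.

\subsection{A lower bound by convexity}

\begin{Lem}\label{low}
Let $a>0$ and $0<p\leq 1$. If $\E(T_1^p)<\infty$, then
$$
\E(T_h^{-a})\geq \left(h\,\E(T_1^p)\right)^{-a/p}.
$$
\end{Lem}

\begin{proof}
We have $T_h^p\leq \Delta_1^p+\cdots+\Delta_h^p$. Apply Jensen's inequality to the convex decreasing function $x\mapsto x^{-a/p}$.
\end{proof}

\subsection{Two upper bounds by symmetry}

The first bound is meant for a finite mean and the second for a heavy tail.

\begin{Lem}\label{mean}
Let $0<a\leq 1$ and $m_h=\E\left(\frac{T_1}{1+T_1/h}\right)$. Then
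$$
\E(T_h^{-a})\leq (h\,m_h)^{-a}.
$$
\end{Lem}

\begin{proof}
The $h+1$ ratios $\Delta_j/T_{h+1}$, $j\leq h+1$, have the same law and add up to $1$. Also $T_{h+1}\leq T_h(1+\Delta_{h+1}/h)$, because $T_h\geq h$. Since $\Delta_{h+1}$ is independent of $T_h$,
$$
\frac1{h+1}=\E\left(\frac{\Delta_{h+1}}{T_{h+1}}\right)\geq m_h\,\E(T_h^{-1}).
$$
Jensen's inequality $\E(T_h^{-a})\leq(\E(T_h^{-1}))^a$ concludes.
\end{proof}

\begin{Lem}\label{tail}
Let $a,b,\beta>0$ and $k=\lceil a/\beta\rceil$. If $P(T_1>j)\geq b\,j^{-\beta}$ for every integer $j\geq 1$, then
$$
\E(T_h^{-a})\leq \left(\frac{k}{b\,h}\right)^{a/\beta}.
$$
\end{Lem}

\begin{proof}
Among the first $h+k$ intervals, at most one group of $k$ can have all its members strictly longer than the remaining $h$. By symmetry, a given group does so with probability at most $1/\binom{h+k}{k}$. The last $k$ intervals do so whenever they all exceed $T_h$. Conditioning on $T_h$, we get
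$$
b^k\,\E(T_h^{-k\beta})\leq P(\Delta_{h+1}>T_h,\ldots,\Delta_{h+k}>T_h)\leq \binom{h+k}{k}^{-1}\leq\left(\frac kh\right)^k .
$$
As $a\leq k\beta$, Jensen's inequality gives $\E(T_h^{-a})\leq (\E(T_h^{-k\beta}))^{a/(k\beta)}$, and the result follows.
\end{proof}

\section{Sampling of processes with power-like covariances}\label{Princ}

Propositions \ref{finite} and \ref{lower} below assume that
\begin{equation}\label{RV}
\sigma_X(h)=h^{-\alpha}L(h),\qquad 0<\alpha<1,
\end{equation}
where $L$ is slowly varying at infinity. This means that $L$ is measurable and ultimately positive, and that $L(tx)/L(t)\to1$ as $t\to\infty$ for each $x>0$.

We use $L$ only through Potter's bounds \cite[Theorem 1.5.6]{BGT}: for each $\delta>0$ there is $t_0\geq1$ such that $L>0$ on $[t_0,\infty[$ and
\begin{equation}\label{Potter}
(2x)^{-\delta}\leq \frac{L(tx)}{L(t)}\leq (2x)^{\delta},\qquad t\geq t_0,\quad x\geq 1.
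\end{equation}
These bounds are obvious if $L$ has a finite positive limit. In \cite{PV}, $L$ is also required to be ultimately monotone. We do not need this, but in that case (\ref{Potter}) has a very short proof, given in the Appendix.

\subsection{Unchanged rate under a finite mean}

\begin{Prop}\label{finite}
If (\ref{RV}) holds and $m=\E(T_1)<\infty$, then
$$
\sigma_Y(h)\sim m^{-\alpha}h^{-\alpha}L(h)\qquad\hbox{as } h\to\infty.
$$
\end{Prop}

\begin{proof}
Fix $0<\delta<\alpha$ and let $h\geq t_0$. By (\ref{cov}) and (\ref{Potter}) with $t=h$ and $x=T_h/h$,
$$
2^{-\delta}\,\E\left((T_h/h)^{-\alpha-\delta}\right)\leq\frac{\sigma_Y(h)}{\sigma_X(h)}\leq 2^{\delta}\,\E\left((T_h/h)^{-\alpha+\delta}\right).
$$
Lemma \ref{low} with $p=1$ and Lemma \ref{mean} turn this into
$$
2^{-\delta}m^{-\alpha-\delta}\leq\frac{\sigma_Y(h)}{\sigma_X(h)}\leq 2^{\delta}m_h^{-\alpha+\delta}.
$$
By monotone convergence $m_h\to m$. Let $h\to\infty$, then $\delta\to0$.
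\end{proof}

\subsection{Faster decay under a heavy tail}

The upper bound requires no regularity of $\sigma_X$, so it also covers oscillating covariances.

\begin{Prop}\label{upper}
Let $0<\alpha<1$ and $0<\beta\leq1$. Suppose that $\vert\sigma_X(h)\vert\leq c\,h^{-\alpha}$ for all $h\geq 1$ and that
\begin{equation}\label{heavy}
\liminf_{x\to\infty}x^\beta P(T_1>x)>0.
\end{equation}
Then there is a constant $C$ such that
$$
\vert\sigma_Y(h)\vert\leq C\,h^{-\alpha/\beta},\qquad h\geq1.
$$
In particular $\mathbf{Y}$ has short memory if $\beta<\alpha$.
\end{Prop}

\begin{proof}
By (\ref{heavy}), $P(T_1>j)$ never vanishes and $b=\inf_{j\geq1}j^\beta P(T_1>j)$ is positive. Since $\vert\sigma_Y(h)\vert\leq c\,\E(T_h^{-\alpha})$, Lemma \ref{tail} gives the result with $C=c\,(\lceil\alpha/\beta\rceil/b)^{\alpha/\beta}$.
\end{proof}

The lower bound involves only the moments of $S$.

\begin{Prop}\label{lower}
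Suppose that (\ref{RV}) holds and that
$$
\beta=\sup\{p\geq 0:\ \E(T_1^p)<\infty\}\in\,]0,1].
$$
Then, for every $\varepsilon>0$,
$$
h^{\alpha/\beta+\varepsilon}\,\sigma_Y(h)\to\infty\qquad\hbox{as } h\to\infty.
$$
\end{Prop}

\begin{proof}
Choose $\delta>0$ and $0<p<\beta$ with $(\alpha+\delta)/p<\alpha/\beta+\varepsilon$. Taking $t=t_0$ in (\ref{Potter}) gives $c>0$ such that $\sigma_X(j)\geq c\,j^{-\alpha-\delta}$ for $j\geq t_0$. For $h\geq t_0$, Lemma \ref{low} then yields
$$
\sigma_Y(h)\geq c\,\E(T_h^{-\alpha-\delta})\geq c\left(h\,\E(T_1^p)\right)^{-(\alpha+\delta)/p}.\qedhere
$$
\end{proof}

Thus $\sigma_Y(h)\geq C_1h^{-\alpha/\beta-\varepsilon}$, with $C_1>0$, for all large $h$. If $\sigma_X$ is everywhere positive, so is $\sigma_Y$, and $C_1$ can be chosen so that this holds for all $h\geq1$.

\subsection{Application to FARIMA processes}

The covariance of a causal and invertible FARIMA$(p,d,q)$ process with $0<d<1/2$ satisfies
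\begin{equation}\label{far}
\sigma_X(h)\sim c_0\,h^{2d-1},\qquad c_0>0
\end{equation}
(see \cite[Section 13.2]{BD}), and this is the only property we use. We say that $\mathbf{Y}$ has memory parameter $d'$ if $\log\sigma_Y(h)/\log h\to 2d'-1$.

\begin{Prop}\label{FARIMA}
Suppose that (\ref{far}) holds with $0<d<1/2$, and that $S(j)\sim c_1j^{-\gamma}$ with $c_1>0$ and $\gamma>1$.
\begin{enumerate}[(i)]
\item If $\gamma>2$, then $\sigma_Y(h)\sim c_0\,(\E(T_1))^{2d-1}h^{2d-1}$.
\item If $\gamma\leq2$, then for each $\varepsilon>0$ there are $C_1,C_2>0$ such that, for large $h$,
$$
C_1\,h^{(2d-1)/(\gamma-1)-\varepsilon}\leq\sigma_Y(h)\leq C_2\,h^{(2d-1)/(\gamma-1)}.
$$
When $\gamma<2$, this also holds with $\varepsilon=0$.
\end{enumerate}
Hence $\mathbf{Y}$ has
\begin{itemize}
\item long memory with parameter $d$ if $\gamma\geq2$,
\item long memory with parameter $\frac12-\frac{1-2d}{2(\gamma-1)}<d$ if $2(1-d)\leq\gamma<2$,
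\item short memory if $1<\gamma<2(1-d)$.
\end{itemize}
\end{Prop}

\begin{proof}
Put $\alpha=1-2d$ and $\beta=\gamma-1$. Then (\ref{RV}) holds with $L\to c_0$. Moreover $P(T_1>x)\sim c_1x^{-\beta}/\beta$, and $\E(T_1^p)$ is finite exactly when $p<\beta$. So (i) is Proposition \ref{finite}, and (ii) with $\varepsilon>0$ is Propositions \ref{upper} and \ref{lower}.

For $\varepsilon=0$ and $\beta<1$, we use the subadditive function $\min(t,x)$ in place of $t^p$. Choose $B$ such that $P(T_1>t)\leq Bt^{-\beta}$ for all $t>0$. For $x>0$,
$$
x\,P(T_h\geq x)\leq\E(\min(T_h,x))\leq h\,\E(\min(T_1,x))\leq\frac{B\,h\,x^{1-\beta}}{1-\beta}.
$$
With $x=(2Bh/(1-\beta))^{1/\beta}$ this gives $P(T_h<x)\geq1/2$. Hence, for large $h$,
$$
\sigma_Y(h)\geq \frac{c_0}{2}\,\E(T_h^{-\alpha})\geq\frac{c_0}{4}\,x^{-\alpha}=C_1h^{-\alpha/\beta}.
$$
The three consequences follow, since $\sum h^{-\alpha/\beta}$ converges exactly when $\beta<\alpha$, that is when $\gamma<2(1-d)$.
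\end{proof}

The case $\varepsilon=0$, which also follows from \cite{OP}, is included to settle the boundary value $\gamma=2(1-d)$. There the bounds with $\varepsilon>0$ do not decide whether $\sigma_Y$ is summable.

\section{Appendix}

\subsection{Proof of (\ref{Potter}) for an ultimately monotone $L$}

Take $t_0$ so large that, on $[t_0,\infty[$, the function $L$ is positive and monotone and $2^{-\delta}\leq L(2t)/L(t)\leq2^\delta$. Given $x\geq1$, let $n$ be the integer with $x<2^n\leq2x$. For $t\geq t_0$, the ratio $L(tx)/L(t)$ lies between $1$ and $L(2^nt)/L(t)$. Both numbers belong to $[2^{-n\delta},2^{n\delta}]$, which is contained in $[(2x)^{-\delta},(2x)^\delta]$.

\end{document}
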